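\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\SSCI}{\mathrm{SSCI}_{1-\alpha}}
\newcommand{\SE}{\widehat{\mathrm{SE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pb}{\bar\Phi}

\title{\bf Sparsified Simultaneous Confidence Intervals\\ without Selection Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsified simultaneous confidence intervals (SSCI) bootstrap a select-and-refit estimator, discard the most outlying draws, and report the coordinatewise range of the others. Their coverage has been established when the selector finds the true model in the data and in every bootstrap sample. Is selection consistency needed? We show that it is not. Suppose that the selector is correct with limiting probability $\rho$ and that its errors are scattered false positives. Under a regularity condition on the selection event, the unchanged algorithm has asymptotic coverage at least $\min(\rho,1-\alpha)$, because the trimming step compensates for the selection errors. Thus $\rho\ge1-\alpha$ suffices. The number $s$ of signals may grow, provided that $s\log s=o(n)$ and $s=o(B)$, where $B$ is the number of draws. All three thresholds are sharp, and we find the exact limiting coverage at their boundaries. We verify the conditions for the Lasso with correlated covariates. For incoherent designs, we prove that the SSCI remains valid even when the Lasso selects a wrong model with probability tending to one.
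\end{abstract}

\section{Introduction}

A sparse regression fit is uncertain in two ways: the selected model may be wrong, and the coefficients in it are estimated with error. Much of the theory for bootstrapping such fits removes the first difficulty by assumption. It asks the selector to be so reliable that the analysis reduces to least squares on the true model.

For the regression coefficients, \citet{ZC} and \citet{DBZ} obtain simultaneous intervals from the debiased Lasso. These need no lower bound on the signals, but every interval has positive width. \citet{LY} justify the residual bootstrap after selection and refitting. They assume $s^2=o(n)$ and exponentially small selection errors, both in the data and under resampling. Their growth condition goes back to \citet{BF}, and \citet{EP} show that the residual bootstrap undercovers when the dimension is proportional to $n$. \citet{CL}, \citet{DGL} and \citet{LXL} justify related bootstrap procedures, also through a form of selection consistency. \citet{ZWS} allow the Lasso to select a wrong model, provided that this model is asymptotically deterministic.

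For the model itself, \citet{Li} introduce lower and upper bound models. \citet{WXZ} construct finite-sample confidence sets for the model and the coefficients by a Monte Carlo search over candidate models, whose cost increases as the signals weaken. In the normal means model with known variance, \citet{NC} construct confidence sets with some intervals equal to $[0,0]$. They also show that such sets require a minimum signal strength.

The SSCI of \citet{ZQW} addresses both tasks with one bootstrap. Their main theorem states that the coverage tends to $1-\alpha$ if the selector errs with probability $2e^{-h(n)}$ and $B=o(e^{h(n)})$. The proof works on the event that none of the $B+1$ selected models is wrong. It therefore leaves open whether the SSCI is valid when model uncertainty is actually present.

This article answers that question for the same algorithm and the same Gaussian model. Its contributions are the following.
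\begin{enumerate}
\item We replace selection consistency by correct selection with probability at least $1-\alpha$. At the same time, we allow any $s$ with $s\log s=o(n)$ and any signal design of full rank (Theorem~\ref{thm:main}).
\item We show that the thresholds for the selection probability, the sparsity and the number of draws cannot be improved (Theorem~\ref{thm:sharp}).
\item We verify the conditions for the Lasso. Under incoherence, we prove validity even when its probability of correct selection tends to zero (Theorem~\ref{thm:lasso}).
\end{enumerate}
To our knowledge, these are the first coverage guarantees for the SSCI under which the selected model remains random in the limit.

Section~\ref{sec:inf} describes the procedure and gives the general theory. Section~\ref{sec:lasso} treats the Lasso, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary material that follows.

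\section{Inference for High-Dimensional Linear Models}\label{sec:inf}

We observe $y=X\beta^0+\eps$ with $\eps\sim N(0,\sigma^2I_n)$. The design $X\in\R^{n\times p}$ is fixed, and its columns $x_k$ have unit length. Let $S$ be the support of $\beta^0$ and $s=|S|\ge1$, and assume that $X_S$ has full column rank. Everything except $\alpha\in(0,1)$ may depend on $n$. Put
\[
\Gamma=(X_S^TX_S)^{-1},\qquad H=X_S\Gamma X_S^T,\qquad d_j=\Gamma_{jj}^{1/2}.
\]
Write the $j$th row of $\Gamma X_S^T$ as $d_ja_j^T$, so that $a_j$ is a unit vector. Let $A$ be the matrix with rows $a_j^T$, $j\in S$. Least squares on the true model gives $\hat\beta^{\rm or}_j=\beta_j^0+d_ja_j^T\eps$.

\subsection{Sparsified Simultaneous Confidence Intervals}

The following procedure is due to \citet{ZQW}.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Apply a selector to $y$. Let $\tilde S$ be the selected model and $\tilde\beta$ its least squares fit.
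\item For $b=1,\dots,B$, draw the entries of $\eps^{(b)}$ with replacement from the centered residuals, and put $y^{(b)}=X\tilde\beta+\eps^{(b)}$.
\item Select and refit on $y^{(b)}$, obtaining $\hat S^{(b)}$ and $\hat\beta^{(b)}$.
\item Compute the scores $O^{(b)}=\max_j|\hat\beta_j^{(b)}-\bar\beta_j|/\SE_j$. Here $\bar\beta_j$ and $\SE_j$ are the sample mean and standard deviation over the draws, and $0/0=0$.
\item Let $q$ be the $\lceil(1-\alpha)B\rceil$th smallest score, and retain $\mathcal B=\{b:O^{(b)}\le q\}$. Report
\[
\SSCI=\prod_{j=1}^p\Big[\min_{b\in\mathcal B}\hat\beta_j^{(b)},\ \max_{b\in\mathcal B}\hat\beta_j^{(b)}\Big].
\]
\end{enumerate}
The upper bound model $\overline S$ consists of the covariates whose interval is not $[0,0]$. We call draw $b$ \emph{correct} if $\hat S^{(b)}=S$, and \emph{wrong} otherwise.

\subsection{Theoretical Properties}

Let $\rho_n=\PP(\tilde S=S)$. We restrict the kind of errors that the selector makes, but we do not require $\rho_n\to1$. The first condition says that the signals are found, and that the false positives are determined by the part of the response orthogonal to the signals.

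\begin{condition}[Screening]\label{c1}
There is a nonrandom measurable map $M$ from $\R^n$ to supersets of $S$ with linearly independent columns, satisfying $M(e)=M((I-H)e)$, for which the following holds with probability tending to one: $\tilde S=M(y)$ and, if $\tilde S=S$, then $\hat S^{(b)}=M(y^{(b)})$ for all $b$.
\end{condition}

The map $M$ may depend on $\beta^0$ and $\sigma$. It is not used by the algorithm.

\begin{condition}[Selection event]\label{c2}
One of the following holds.
\begin{enumerate}
\item[(a)] $\PP(\tilde S=\hat S^{(1)}=S)\to1$.
\item[(b)] The set $K=\{e:M(e)=S\}$ is a polyhedron $\{e:v_k^Te\le t_k,\ k\le m\}$ with unit normals $v_k$, where $s\log(m+n)=o(n)$ and $\max_k\|v_k\|_\infty\log^2(m+n)\to0$.
\end{enumerate}
\end{condition}

The last condition says that the false positives are scattered over many covariates. Let
\[
\hat\pi=\max_{k\notin S}\frac1B\#\{b:k\in\hat S^{(b)}\},\qquad U_b=\max_{k\notin S}|\hat\beta_k^{(b)}|.
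\]
Let $\hat\omega$ be the ratio of the largest to the smallest $U_b$ among the wrong draws, with $\hat\omega=1$ if there are none.

\begin{condition}[Scattered errors]\label{c3}
On the event $\{\tilde S=S\}$,
\[
\hat\pi\Big\{\hat\omega^2\log(2s)+\min_{j\in S}\frac{\SE_j^2}{\sigma^2d_j^2}\Big\}=o_P(1).
\]
\end{condition}

\begin{theorem}\label{thm:main}
Suppose that Conditions~\ref{c1}--\ref{c3} hold and that
\begin{equation}\label{growth}
s\log(2s)=o(n),\qquad s=o(B).
\end{equation}
\begin{enumerate}
\item[(a)] The intervals of Algorithm~1 satisfy
\[
\PP(\beta^0\in\SSCI)\ge\min(\rho_n,1-\alpha)-o(1).
\]
\item[(b)] If $\liminf\rho_n>1-\alpha$, then
\[
\PP\big(\beta^0\in\SSCI\ \text{ and }\ \tilde S=\overline S=S\big)\to1-\alpha.
\]
In particular, $\PP(\beta^0\in\SSCI)\to1-\alpha$ if $\rho_n\to1$, at whatever rate.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~1 of \citet{ZQW} applies the selection guarantee to the bootstrap samples as well as to the data. It also keeps $s$ fixed and treats $B$ as tending to infinity. With these assumptions, their theorem is the case $M\equiv S$ of Theorem~\ref{thm:main}. Indeed, $\hat\pi=0$ with probability tending to one in that case, so Conditions~\ref{c1}--\ref{c3} hold automatically.
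\end{remark}

\begin{remark}
A union bound would give coverage $\rho_n-\alpha$, and oracle intervals used after a correct selection would give $\rho_n(1-\alpha)$. The SSCI avoids this loss when $\rho_n\ge1-\alpha$. A fraction $1-\rho_n$ of the draws is wrong, and these draws are discarded first. The algorithm must then retain a fraction $(1-\alpha)/\rho_n$ of the correct draws. This is its conditional coverage given $\tilde S=S$, and multiplication by $\rho_n$ gives $1-\alpha$.
\end{remark}

For consistent selectors, the conditions follow from the usual kind of deterministic recovery guarantee. No separate assumption on the bootstrap samples is needed.

\begin{corollary}[Consistent selectors]\label{cor}
Suppose that the selector returns $S$ at $X\beta^0+e$ whenever $\max_{k\le N}|v_k^Te|\le\sigma t_n$, where the $v_k$ are nonrandom unit vectors and $t_n/\sqrt{\log(NB)}\to\infty$. Under \eqref{growth}, $\PP(\beta^0\in\SSCI)\to1-\alpha$.
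\end{corollary}

\subsection{Sharpness of the Thresholds}

Theorem~\ref{thm:main} has three thresholds: $\rho_n\ge1-\alpha$ and the two requirements in \eqref{growth}. The first cannot be lowered, and neither $o$ in \eqref{growth} can be replaced by $O$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\rho\in(0,1)$, there are designs, selectors and a sequence $B$ satisfying Conditions~\ref{c1}--\ref{c3} and \eqref{growth}, such that $\rho_n=\rho$ and
\[
\PP(\beta^0\in\SSCI)\to\min(\rho,1-\alpha).
\]
\item[(b)] Let $s$ be even, and let the columns of $X_S$ be the normalized sine and cosine vectors at the first $s/2$ nonzero Fourier frequencies. Let the selector always return $S$. Suppose that $s\to\infty$, $s\log s/n\to\kappa<\infty$, $s/B\to\tau<\infty$ and $\log B=O(\log n)$. Then
\begin{equation}\label{formula}
\PP(\beta^0\in\SSCI)\to\Big\{(1-\alpha)\exp\Big(-\frac{2\tau}{1-\alpha}\Big)\Big\}^{\exp(\kappa)}.
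\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In \eqref{formula}, $\kappa$ measures the shrinkage of the residuals, and $\tau$ measures the gaps left by the range of finitely many draws. The formula is asymptotic and concerns one design, but it can be compared informally with the simulations of \citet{ZQW}. In their Examples~1 and~3, where $n=200$, it gives $93.8\%$ and $94.3\%$. They report $93.7$--$93.8\%$ and $93.9$--$94.2\%$ for their recommended selectors. In their Example~2, where $n=50$, it is too optimistic: $94.0\%$ against $91.9$--$92.6\%$.
\end{remark}

\section{Selection by the Lasso}\label{sec:lasso}

Let the selector return the support of a minimizer of $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, with the same nonrandom $\lambda$ in all samples. Put $\zeta=\operatorname{sign}(\beta_S^0)$, and let $W=(I-H)X_{S^c}$ have columns $w_k$. For $k\notin S$, define
\[
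\psi_k=x_k^TX_S\Gamma\zeta,\qquad \xi_k(e)=w_k^Te+\lambda\psi_k.
\]
Recovery of the true signed support requires $|\xi_k(\eps)|\le\lambda$ for all $k\notin S$. The expected number of violated constraints and the signal margin are
\[
\Lambda=\sum_{k\notin S}\PP(|\xi_k(\eps)|>\lambda),\qquad
b_n=\min_{j\in S}\frac{|\beta_j^0|-\lambda|(\Gamma\zeta)_j|}{\sigma d_j}.
\]
Write $L=\log p$ and $D=\lceil(1+\Lambda)L^3\rceil$.

\begin{condition}\label{c4}
For a constant $c_0\in(0,1)$, the following hold.
\begin{enumerate}
\item[(i)] $p\ge n$, $sL=o(n)$, $s+L^3=o(B)$ and $\log B=O(L)$.
\item[(ii)] $\max_k|\psi_k|\le1-c_0$ and $L^2\max_k\|w_k\|_\infty\to0$. Every $\theta$ with at most $D$ nonzero entries satisfies $c_0\|\theta\|\le\|W\theta\|\le\|X_{S^c}\theta\|\le\|\theta\|/c_0$.
\item[(iii)] $\lambda=O(\sigma\sqrt L)$, $\log(1+\Lambda)=o(\sqrt L)$ and $b_n/\sqrt L\to\infty$.
\end{enumerate}
\end{condition}

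Part (ii) contains the irrepresentable condition of \citet{ZY} and a sparse eigenvalue condition as in \citet{ZH}. It permits correlations of constant size. Suppose that $\max_jd_j$ and $\|\Gamma\zeta\|_\infty$ are bounded. Then, on the usual scale $\|x_k\|^2=n$, part (iii) asks for signals of larger order than $\sigma\sqrt{\log p/n}$. The requirement quoted by \citet{ZQW} is of order $s\sqrt{\log p/n}$.

Let $\mu$ be the largest of $\|w_k\|_\infty$, $|w_k^Tw_l|$ and $|a_j^Tx_k|$ over $j\in S$ and distinct $k,l\notin S$.

\begin{theorem}[Lasso]\label{thm:lasso}
Suppose that Condition~\ref{c4} holds.
\begin{enumerate}
\item[(a)] If $\Lambda=O(1)$, then Conditions~\ref{c1}--\ref{c3} hold and $\rho_n\ge1-\Lambda-o(1)$. Thus Theorem~\ref{thm:main} applies. In particular, the coverage is at least $1-\alpha-o(1)$ when $\Lambda\le\alpha$.
\item[(b)] If $\alpha<1/2$ and $\mu DL\to0$, then, whether or not $\Lambda$ is bounded,
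\[
\liminf\PP(\beta^0\in\SSCI)\ge1-\alpha,\qquad \PP(|\overline S\setminus S|\le BD)\to1.
\]
If in addition $\Lambda\to\infty$, then $\PP(\tilde S=S)\to0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let the columns be independent and uniform on the unit sphere, with $p$ polynomial in $n$ and $sL=o(n)$. Gaussian tail bounds for inner products give $\mu=O_P(\sqrt{L/n})$ and $\max_k|\psi_k|=O_P(\sqrt{sL/n})$. The design assumptions of part (b) then hold with probability tending to one, for every $\Lambda$ allowed by (iii). The intervals are sparse whenever $BD=o(p)$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The SSCI tolerates model uncertainty that does not vanish. For selectors with scattered false positives, correct selection with probability $1-\alpha$ is sufficient for nominal coverage, and no smaller probability is sufficient over the whole class. For the Lasso on incoherent designs, even this requirement can be dropped.

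Our results still require that no signal is missed, and some lower bound on the signals is unavoidable for intervals of this kind \citep{NC}. The proofs use Gaussian errors, in particular the independence of the least squares estimator and its residuals. We have not verified the conditions for selectors tuned by cross-validation.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical Proofs}

We take $\sigma=1$. The constants $c,C$ may change from line to line, and ``w.h.p.'' means with probability tending to one. We write $\E^*$ for expectation given $y$, $\Pb=1-\Phi$, and $Z\sim N(0,I_n)$. Let $G$ be the law of $AZ$. A \emph{box} is a product of $s$ intervals of any type.

The normal hazard rate $\phi(t)/\Pb(t)$ exceeds $t$, is asymptotic to $t$, and is of order $2+t$ on $[-1,\infty)$. Besides Bernstein's inequality and standard sub-Gaussian bounds, we use three known results.
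\begin{itemize}
\item \emph{Nazarov's inequality} \citep{CCK}. For unit vectors $v_1,\dots,v_m$, raising all $t_k$ by $\delta>0$ increases $\PP(v_k^TZ\le t_k,\ k\le m)$ by at most $\delta(\sqrt{2\log m}+2)$.
\item \emph{The VC inequality} \citep[Chapter~8]{V}. For $B$ independent observations from one law and a class of sets of VC dimension at most $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/B}$.
\item \emph{Gaussian concentration} \citep[Chapter~5]{V}. If $f$ is $1$-Lipschitz, then $\PP(f(Z)>\E f(Z)+x)\le2e^{-cx^2}$ for $x\ge0$.
\end{itemize}

Let $r=(I-H)\eps$. When $\tilde S\supseteq S$, the residual vector is $r-u$, where $u=X\tilde\beta-Hy$. We have $Hu=0$, and $u=0$ if $\tilde S=S$. Moreover,
\[
y^{(b)}=X\beta^0+e^{(b)},\qquad e^{(b)}=H\eps+u+\eps^{(b)}.
\]
We use a quantile coupling, the device underlying the arguments of \citet{F} and \citet{BF}. Let $\hat Q$ be the empirical quantile function of the residuals. Let $Z^{(1)},\dots,Z^{(B)}$ be independent copies of $Z$, independent of $y$, and generate
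\[
\eps_i^{(b)}=\hat Q(\Phi(Z_i^{(b)}))-\int_0^1\hat Q(t)\,dt.
\]
Since $\E\,n^{-1}\sum_i\exp(r_i^2/4)\le\sqrt2$, the conditional sub-Gaussian norm of $\eps_i^{(b)}$ is $O_P(1)$ whenever $\|u\|_\infty=O_P(1)$. In that case, any $N$ nonrandom unit vectors satisfy
\begin{equation}\label{subg}
\max_{k\le N,\,b\le B}|v_k^T\eps^{(b)}|=O_P\big(\sqrt{\log(NB)}\big).
\end{equation}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{l1}
Let $r$ be any centered Gaussian vector in $\R^n$ with covariance at most $2I$ and variances $1-h_i\in[0,1]$. Suppose that $\bar h=n^{-1}\sum_ih_i=o(1/\log n)$. Let $Q_n$ be the empirical quantile function of $r$, and put $g(z)=Q_n(\Phi(z))-z$. Then $g=g_1+g_2$, where $|g_1(z)|\le C\bar h(2+|z|)$, $|g_2|\le|g|$, and
\[
\|g_2\|_{L^2(\Phi)}=O_P(n^{-1/4}),\qquad \|g_2\|_{L^6(\Phi)}=O_P\big(n^{-1/6}(\log n)^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $N(t)=\#\{i:r_i>t\}$ and $N_0(t)=n\Pb(t)$. Define $z_n$ by $N_0(z_n)=1$.

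\emph{Step 1: moments.} For $t\ge-1$,
\[
|\PP(r_i>t)-\Pb(t)|\le Ch_i(2+t)^2\Pb(t).
\]
For $h_i\le1/2$, this follows from $(1-h_i)^{-1/2}\le1+h_i$ and the hazard bound. For $h_i>1/2$, it follows from $\PP(r_i>t)\le2\Pb(t)$.

For the variance, omit the constant coordinates. The correlation matrix of the others is at most $2\operatorname{diag}\{(1-h_i)^{-1}\}$. By the Schur product theorem, so is each of its positive integer entrywise powers. Expansion in Hermite polynomials therefore gives
\[
\operatorname{Var}\sum_if_i(r_i)\le2\sum_i\frac{\operatorname{Var}f_i(r_i)}{1-h_i}
\]
for bounded $f_i$. For $t\ge1$ and $x=(1-h_i)^{-1}$, we have $x\Pb(t\sqrt x)\le xe^{-(x-1)/2}\Pb(t)\le2\Pb(t)$. Hence $\operatorname{Var}N(t)\le4N_0(t)$.

For $|t|\le1$, we have $N_0(t)\asymp n$. At most $2n\bar h$ indices have $h_i>1/2$, and the count over the other indices has variance at most $n$. Thus, for all $t\ge-1$,
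\[
|N(t)-N_0(t)|\le C\bar h(2+t)^2N_0(t)+|V(t)|,\qquad \E V(t)^2\le CN_0(t).
\]

\emph{Step 2: uniformity.} Form a grid from $-1$ and the points $t\ge-1$ at which $N_0(t)=k^4$ for a positive integer $k$. The sum of $V(t)^2/N_0(t)^{3/2}$ over the grid has bounded expectation, since $\sum k^{-2}<\infty$. Between adjacent grid points, $N_0$ changes by a factor $1+O(N_0^{-1/4})$ and $2+t$ changes by a bounded factor. By monotonicity of $N$,
\begin{equation}\label{ratio}
\Big|\frac{N(t)}{N_0(t)}-1\Big|\le\eta(t):=C\bar h(2+t)^2+\Xi N_0(t)^{-1/4},\qquad -1\le t\le z_n,
\end{equation}
where $\Xi=O_P(1)$. It suffices to work on the event that \eqref{ratio} holds with an arbitrary fixed $\Xi\ge1$.

\emph{Step 3: inversion.} There are absolute constants $c_1,C_1>0$ such that, for $z\ge0$ and $0\le x\le1/(2+z)$,
\[
\eta(z\pm x)\le C_1\eta(z),\qquad |\log N_0(z\pm x)-\log N_0(z)|\ge c_1(2+z)x.
\]
Put $C_2=\max(2C_1,3C_1/c_1)$. Choose $z_0$ so that $N_0(z_0)$ is a sufficiently large constant, depending on $\Xi$. For large $n$, we then have $C_2\eta\le1$ on $[0,z_0]$ and $z_0+1/(2+z_0)\le z_n$.

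For $0\le z\le z_0$ and $x=C_2\eta(z)/(2+z)$, the bound \eqref{ratio} yields $N(z+x)<N_0(z)<N(z-x)$. Therefore
\[
|g(z)|\le x\le C_3\bar h(2+z)+\frac{C_2\Xi}{(2+z)N_0(z)^{1/4}},
\]
where $C_3$ is absolute.

For $z>z_0$, the value $Q_n(\Phi(z))$ lies between $z_0-1/z_0$ and $\max_ir_i$. A union bound gives $\max_ir_i\le z_n+O_P(1/z_n)$, and $z_n-z_0=O(1/z_n)$. Hence $|g(z)|\le z-z_0+O_P(1/z_n)$ in this range.

\emph{Step 4: integration.} Let $g_1$ be $g$ truncated at $\pm C_3\bar h(2+|z|)$, and let $g_2=g-g_1$. For $l\in\{2,6\}$, the substitution $v=N_0(z)$ gives
\[
\int_0^\infty|g_2|^l\,d\Phi\le\frac{(C_2\Xi)^l}n\int_1^{n/2}\frac{dv}{(2+N_0^{-1}(v))^l\,v^{l/4}}+O_P(n^{-1}z_n^{-l}).
\]
For $l=2$, this is $O_P(n^{-1/2})$. For $l=6$, splitting the integral at $v=\sqrt n$ shows that it is $O_P(n^{-1}z_n^{-6})$. The same argument for $-r$ handles $z<0$.
\end{proof}

\begin{lemma}\label{l2}
Let $r$ be as in Lemma~\ref{l1}, and resample from $r-u$, where $\bar h+\|u\|_\infty=O_P(\delta_n)$. Put $\Delta^{(b)}=\eps^{(b)}-Z^{(b)}$.
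\begin{enumerate}
\item[(i)] $\E^*\|A\Delta^{(1)}\|_\infty=O_P\big(\delta_n\sqrt{\log(2s)}+(s/n)^{1/6}/\sqrt{\log n}\big)$.
\item[(ii)] Let $v_1,\dots,v_m$ be nonrandom unit vectors with $\|v_k\|_\infty\le\nu$. If $\ell\ge\log n$ and $\log(mB')=O(\ell)$, then
\[
\max_{k\le m,\,b\le B'}|v_k^T\Delta^{(b)}|=O_P\big((\delta_n+n^{-1/4})\sqrt\ell+\nu\ell^{3/2}\big).
\]
This is $o_P(\ell^{-1/2})$ if $\delta_n\ell+\nu\ell^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\hat Q-Q_n|\le\|u\|_\infty$, we may absorb their difference into $g_1$. Given $y$, the entries of $\Delta^{(b)}$ are independent, centered copies of $(g_1+g_2)(Z_1)$. The part from $g_1$ has sub-Gaussian norm $O_P(\delta_n)$. It contributes the terms in $\delta_n$.

For (i), the Marcinkiewicz--Zygmund and Minkowski inequalities bound the $L^6$ norm of the $g_2$ part of each $a_j^T\Delta^{(1)}$ by $C\|g_2\|_6$. The expected maximum is therefore at most $Cs^{1/6}\|g_2\|_6$.

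For (ii), choose $C$ so large that all $|Z_i^{(b)}|\le C\sqrt\ell$ w.h.p. On this range, $|g_2|\le\|r\|_\infty+C\sqrt\ell=O_P(\sqrt\ell)$. Setting $g_2$ to zero outside the range changes the centering of $v_k^T\Delta^{(b)}$ by at most
\[
\sqrt n\,\|g_2\|_2\,\PP(|Z_1|>C\sqrt\ell)^{1/2}\le\|g_2\|_2.
\]
Bernstein's inequality and a union bound now give $O_P(\|g_2\|_2\sqrt\ell+\nu\ell^{3/2})$. The last assertion uses $\nu\ge n^{-1/2}$.
\end{proof}

\begin{lemma}\label{l3}
Assume \eqref{growth}, and resample from $(I-H)\eps-u$, where $\|u\|_\infty\log(2s)=o_P(1)$. Let $K=\R^n$, or let $u=0$ and let $K$ be as in Conditions~\ref{c1} and~\ref{c2}(b). Then
\begin{equation}\label{unif}
\sup_{Q\text{ a box}}\Big|\frac1B\#\{b:\eps^{(b)}\in K,\ A\eps^{(b)}\in Q\}-\PP(Z\in K)\,G(Q)\Big|=o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Here $\bar h=s/n$. Considering $s\le\sqrt n$ and $s>\sqrt n$ separately shows that \eqref{growth} implies $\bar h\log n\to0$. Lemma~\ref{l2} gives $\|A\Delta^{(1)}\|_\infty=o_P(1/\sqrt{\log(2s)})$. In the polyhedral case, it also gives $\max_k|v_k^T\Delta^{(1)}|=o_P(1/\sqrt{\log(m+n)})$.

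Apply Nazarov's inequality separately to the at most $2s$ faces of $Q$ and to the $m$ faces of $K$. Uniformly in $Q$, the conditional probability of $\{\eps^{(1)}\in K,\ A\eps^{(1)}\in Q\}$ equals $\PP(Z\in K,\ AZ\in Q)+o_P(1)$. The last probability factorizes, because $\{Z\in K\}$ depends only on $(I-H)Z$, whereas $AZ=AHZ$.

Finally, the sets $\{e\in K:Ae\in Q\}$ have VC dimension at most $2s$. The VC inequality, applied conditionally on $y$, completes the proof.
\end{proof}

Define the standardized draws $T^{(b)}=((\hat\beta_j^{(b)}-\hat\beta_j^{\rm or})/d_j)_{j\in S}$. Let $R$ be the smallest closed box containing $T^{(b)}$ for all $b\in\mathcal B$. Let $\mathcal N$ be the event that the intervals for all $k\notin S$ contain zero.

\begin{lemma}\label{l4}
Run Algorithm~1 with a map $M$ as in Condition~\ref{c1} as the selector. Let $\mathcal F$ be generated by $r$ and $Z^{(1)},\dots,Z^{(B)}$. Then $\tilde S$, $R$ and $\mathcal N$ are $\mathcal F$-measurable, and
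\[
\PP(\beta^0\in\SSCI\mid\mathcal F)=G(R)\,1_{\mathcal N}.
\]
\end{lemma}

\begin{proof}
Both $\tilde S=M(r)$ and $u$ are functions of $r$, and $\hat S^{(b)}=M(u+\eps^{(b)})$. With $F_b=\hat S^{(b)}\setminus S$ and $W=(I-H)X_{S^c}$, partial regression gives
\begin{equation}\label{refit}
\hat\beta^{(b)}_{F_b}=(W_{F_b}^TW_{F_b})^{-1}W_{F_b}^T(u+\eps^{(b)}),\qquad
T^{(b)}=A\big(\eps^{(b)}-X_{F_b}\hat\beta^{(b)}_{F_b}\big).
\end{equation}
These quantities are $\mathcal F$-measurable. So are the scores, since they are invariant under a common translation of the draws. The signals are covered exactly when $-A\eps\in R$. The vector $-A\eps$ has law $G$ and is independent of $\mathcal F$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the probability of coverage jointly with $\mathcal E=\{\tilde S=S\}$. By Condition~\ref{c1}, we may take $M$ as the selector, at a cost of $o(1)$. Passing to subsequences, assume that $\rho_n\to\rho$. If $\rho=0$, there is nothing to prove, so let $\rho>0$. All statements below are made on $\mathcal E$.

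A draw is correct exactly when $M(\eps^{(b)})=S$, and then $T^{(b)}=A\eps^{(b)}$. Lemma~\ref{l3}, with $u=0$, gives
\begin{equation}\label{key}
\sup_Q\Big|\frac1B\#\{b\text{ correct}:T^{(b)}\in Q\}-\rho\,G(Q)\Big|=o_P(1).
\end{equation}
Under Condition~\ref{c2}(a), we use the lemma with $K=\R^n$ and note that the fraction of wrong draws is $o_P(1)$.

\emph{Step 1: wrong draws have large scores.} For a wrong draw $b$, take $k\notin S$ attaining $U_b$. At most $\hat\pi B$ draws are nonzero in coordinate $k$, and each has absolute value at most $\hat\omega U_b$. Thus $|\bar\beta_k|\le\hat\pi\hat\omega U_b$ and $\SE_k\le\sqrt{2\hat\pi}\,\hat\omega U_b$. It follows that
\[
O^{(b)}\ge\Omega:=\frac{1-\hat\pi\hat\omega}{\hat\omega\sqrt{2\hat\pi}},
\]
where $\Omega=\infty$ if $\hat\pi=0$. By Condition~\ref{c3}, $\Omega/\sqrt{\log(2s)}\to\infty$ in probability.

\emph{Step 2: almost all correct draws have smaller scores.} For $k\notin S$, the Cauchy--Schwarz inequality gives $\bar\beta_k^2\le\hat\pi B^{-1}\sum_b(\hat\beta_k^{(b)})^2$. These coordinates therefore contribute at most
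\[
q_0=\sqrt{\hat\pi/(1-\hat\pi)}
\]
to the score of a correct draw.

For $j\in S$, let $\bar T_j$ and $\hat\sigma_j=\SE_j/d_j$ be the sample mean and standard deviation of the $T_j^{(b)}$. By \eqref{key}, w.h.p.\ and for all $j$ at once, at least $\rho B/10$ draws have $T_j^{(b)}\ge1$ and at least $\rho B/10$ have $T_j^{(b)}\le-1$. Hence $\hat\sigma_j\ge\sqrt{\rho/10}\,(1+|\bar T_j|)$. So w.h.p.\ every correct draw satisfies
\[
O^{(b)}\le\sqrt{10/\rho}\,\big(1+\|T^{(b)}\|_\infty\big).
\]
Since $\|AZ\|_\infty=O_P(\sqrt{\log(2s)})$, another use of \eqref{key} shows that all but $o_P(B)$ correct draws have score below $\Omega$.

\emph{Step 3: the lower bound.} If $q<\Omega$, every retained draw is correct, so at least $(1-\alpha)B$ correct draws lie in $R$. If $q\ge\Omega$, all but $o_P(B)$ correct draws are retained. In both cases, some correct draw is retained w.h.p., which implies $\mathcal N$. Moreover, \eqref{key} gives
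\begin{equation}\label{lower}
\rho\,G(R)\ge\min(\rho,1-\alpha)-o_P(1).
\end{equation}
By Lemma~\ref{l4} and $\PP(\mathcal E)\to\rho$,
\[
\PP(\beta^0\in\SSCI,\ \mathcal E)=\E\{G(R)1_{\mathcal E}\}+o(1)\ge\min(\rho,1-\alpha)-o(1).
\]
This proves (a).

\emph{Step 4: exactness.} Let $\rho>1-\alpha$. Step~2 gives $q<\Omega$ w.h.p., so all intervals outside $S$ equal $[0,0]$. No interval in $S$ is degenerate, because $G(R)>0$ w.h.p. Hence $\overline S=S$ w.h.p.

The box $Q^*=\prod_{j\in S}[\bar T_j-q\hat\sigma_j,\bar T_j+q\hat\sigma_j]$ contains $R$. The marginals of $G$ are standard normal, so by \eqref{lower},
\[
q\min_j\hat\sigma_j\ge G(Q^*)\ge1-\alpha-o_P(1).
\]
Condition~\ref{c3} gives $q_0\min_j\hat\sigma_j=o_P(1)$. Therefore $q>q_0$ w.h.p., and every correct draw in the interior of $Q^*$ has score strictly below $q$. Fewer than $(1-\alpha)B$ draws have such a score. The boundary of $Q^*$ has $G$-measure zero, so \eqref{key} yields
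\[
\rho\,G(R)\le\rho\,G(Q^*)\le1-\alpha+o_P(1).
\]
Together with \eqref{lower} and Lemma~\ref{l4}, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A Gaussian union bound gives $\tilde S=S$ w.h.p. On that event, $e^{(b)}=H\eps+\eps^{(b)}$. Another union bound and \eqref{subg} give $\max_{k,b}|v_k^Te^{(b)}|=o_P(t_n)$. All draws are therefore correct w.h.p., and Conditions~\ref{c1}--\ref{c3} hold with $M\equiv S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}[Proof of (a)]
Let $k=\lfloor\sqrt n\rfloor$ and $B=\lceil\log\log n\rceil$. Take orthonormal trigonometric columns $x_0,\dots,x_k$, whose entries are bounded by $\sqrt{2/n}$, and let $S=\{0\}$. Put
\[
z_j=x_j^Ty,\qquad v=k^{-1/2}\sum_{j=1}^kx_j,\qquad t=\sqrt{(\log k)/2}.
\]
The selector returns $S$ if $v^Ty\le\Phi^{-1}(\rho)$. Otherwise it adds to $S$ every $j\ge1$ with $z_j\ge\min(t,\max_{l\ge1}z_l)$. Then $\rho_n=\rho$. Conditions~\ref{c1} and~\ref{c2}(b) hold with $M$ equal to the selector, $m=1$ and $\|v\|_\infty=O(n^{-1/4})$.

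On $\{\tilde S=S\}$, Lemma~\ref{l2}(ii) gives $x_j^Ty^{(b)}=x_j^TZ^{(b)}+o_P(1)$, uniformly in $j\ge1$ and $b$. W.h.p., the largest of these values lies in $[t,4t]$ in every draw, so $\hat\omega\le4$. Covariate $j$ is then selected only if $x_j^TZ^{(b)}>t-1$, which has probability at most $k^{-1/5}$. The probability that this happens for some $j$ in six draws is at most $kB^6k^{-6/5}\to0$. Thus $\hat\pi\le5/B$ w.h.p. Orthogonality gives $\SE_0=O_P(1)$, so Condition~\ref{c3} holds.

Steps~3 and~4 of the proof of Theorem~\ref{thm:main}, together with the trivial upper bound $\rho$, now show that
\[
\PP(\beta^0\in\SSCI,\ \tilde S=S)\to\min(\rho,1-\alpha).
\]

It remains to show that coverage fails w.h.p.\ on $\{\tilde S\ne S\}$. On this event, w.h.p.\ at least $k^{2/3}$ false positives are selected, each with $z_j\ge t$. The largest is $z_{j^*}=(2+o_P(1))t$. The conditional variance of a resampled error is at most $\|\eps\|^2/n$, so Chebyshev's inequality gives
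\[
\min_bv^Ty^{(b)}\ge k^{1/6}t-O_P(\sqrt B),\qquad
\min_bx_{j^*}^Ty^{(b)}\ge z_{j^*}-O_P(\sqrt B).
\]
Hence w.h.p.\ every draw selects $j^*$ with a coefficient above $t$. Its interval excludes $\beta^0_{j^*}=0$.
\end{proof}

\begin{proof}[Proof of (b)]
Here $A=X_S^T$, $G=N(0,I_s)$ and $H_{ii}=s/n$ for all $i$. Put $\sigma_n^2=1-s/n$ and $Y^{(b)}=AZ^{(b)}$. Apply Lemma~\ref{l2}(ii) to $r/\sigma_n$, for which $\bar h=0$, with $\ell=\log n$. This gives
\[
\max_b\|T^{(b)}/\sigma_n-Y^{(b)}\|_\infty=o_P(1/\log s).
\]
The sample means and standard deviations of the coordinates of $Y^{(b)}$ are uniformly within $O_P(\sqrt{\log s/B})=o_P(1/\log s)$ of $0$ and $1$. Uniformly in $b$, therefore,
\[
O^{(b)}=\{1+o_P(1/\log s)\}\|Y^{(b)}\|_\infty+o_P(1/\log s).
\]

For fixed $x>0$, define $t(x)$ by $2s\Pb(t(x))=x$, and let $\mathcal B(x)=\{b:\|Y^{(b)}\|_\infty\le t(x)\}$. Then $|\mathcal B(x)|/B\to e^{-x}$ in probability. Also $t(x)\sim\sqrt{2\log s}$, and $t(x)-t(x')\asymp(\log s)^{-1/2}$ for fixed $x<x'$. It follows that, w.h.p.,
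\begin{equation}\label{sandwich}
\mathcal B(x_+)\subseteq\mathcal B\subseteq\mathcal B(x_-)\qquad\text{for fixed }0<x_-<-\log(1-\alpha)<x_+.
\end{equation}

Condition on $\mathcal B(x)$, and let $N$ be its size. The entries $Y_j^{(b)}$, $b\in\mathcal B(x)$, are independent standard normals truncated to $[-t(x),t(x)]$. Put $V_j^\pm=\max_{b\in\mathcal B(x)}\pm Y_j^{(b)}$. As in the tolerance limits of \citet{W},
\[
\Pb(V_j^\pm)\overset d=\frac x{2s}+\Big(1-\frac xs\Big)\operatorname{Beta}(1,N).
\]
The pairs $(V_j^+,V_j^-)$ are independent over $j$. The sum of all $2s$ tail probabilities thus has conditional variance $O(s/N^2)$, and it converges in probability to $x+2\tau e^x$.

W.h.p., each of these tail probabilities lies between $x/(2s)$ and $C\log s/s$. Hence $V_j^\pm=(1+o_P(1))\sqrt{2\log s}$ uniformly. Since $1-\sigma_n\sim s/(2n)$, integration of the hazard rate gives, again uniformly,
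\[
\frac{\Pb\big(\sigma_nV_j^\pm+o_P(1/\log s)\big)}{\Pb(V_j^\pm)}=e^\kappa+o_P(1).
\]
Because $G$ is a product measure, the smallest box containing $\{T^{(b)}:b\in\mathcal B(x)\}$ has $G$-measure
\[
\exp\{-e^\kappa(x+2\tau e^x)\}+o_P(1).
\]
Let $x_\pm\to-\log(1-\alpha)$ in \eqref{sandwich}. Then $G(R)$ converges in probability to the right side of \eqref{formula}, and Lemma~\ref{l4} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lasso}}

The quantity $\Lambda$ is the sum of $\Pb$ over the $2(p-s)$ thresholds $\lambda(1\pm\psi_k)/\|w_k\|$. All of them lie in $[c_0\lambda,2\lambda/c_0]$. Since $\Lambda\le p^{o(1)}$ and $\lambda=O(\sqrt L)$, we have $\lambda\asymp\sqrt L$. The hazard bounds give
\begin{equation}\label{tail}
\sum_{k\notin S}\PP\big(|\xi_k(Z)|>\lambda-2L^{-1/2}+x\big)\le C\Lambda e^{-cx\sqrt L},\qquad x\ge0.
\end{equation}
For $i=1,2$, define
\[
f_i(e)=\max_{J\subseteq S^c,\,|J|\le D}\Big\{\sum_{k\in J}\big(|\xi_k(e)|-\lambda+iL^{-1/2}\big)_+^2\Big\}^{1/2}.
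\]
These functions are $c_0^{-1}$-Lipschitz. Integrating \eqref{tail} and applying Gaussian concentration, we obtain
\begin{equation}\label{conc}
\E f_2(Z)^2\le C\Lambda/L,\qquad \PP\big(f_2(Z)>C\sqrt{\Lambda/L}+x\big)\le2e^{-cx^2}.
\end{equation}

Consider the reduced problem
\begin{equation}\label{reduced}
\min_\theta\ \tfrac12\|W\theta\|^2-\theta^T\xi(e)+\lambda\|\theta\|_1.
\end{equation}
If it has a unique solution $\theta$ with at most $D$ nonzero entries, put $M(e)=S\cup\operatorname{supp}\theta$. Otherwise, put $M(e)=S$ when $\|\xi(e)\|_\infty\le\lambda$, and let $M(e)$ be $S$ together with one fixed other covariate when $\|\xi(e)\|_\infty>\lambda$. Then $M(e)$ depends only on $(I-H)e$, and
\[
K=\{e:\|\xi(e)\|_\infty\le\lambda\}.
\]
The next lemma combines the witness construction of \citet{Wa} with a counting argument in the spirit of \citet{ZH}.

\begin{lemma}\label{l5}
Let $C_0=(1+c_0^{-4})^2$ and $f=f_1(e)$, and suppose that $C_0Lf^2<D$. Then \eqref{reduced} has a unique solution $\theta$. Its support $F$ and the refit $\hat\beta_F=(W_F^TW_F)^{-1}W_F^Te$ satisfy
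\[
|F|\le C_0Lf^2,\quad \|\theta\|\le f/c_0^2,\quad \|\hat\beta_F\|\le CLf,\quad \|\theta\|_1+\|\hat\beta_F\|_1\le CL^{3/2}f^2.
\]
If also $\|A(e-X_{S^c}\theta)\|_\infty<b_n$, then the Lasso at $X\beta^0+e$ selects $M(e)$.
\end{lemma}

\begin{proof}
Let $\theta$ minimize \eqref{reduced} among vectors with at most $D$ nonzero entries. Stationarity on its support gives
\begin{equation}\label{basic}
c_0^2\|\theta\|^2\le\|W\theta\|^2=\theta^T\xi(e)-\lambda\|\theta\|_1\le f\|\theta\|.
\end{equation}
The set $J=\{k:|\xi_k(e)-w_k^TW\theta|\ge\lambda\}$ contains the support. Each $k\in J$ satisfies
\[
\big(|\xi_k(e)|-\lambda+L^{-1/2}\big)_++|w_k^TW\theta|\ge L^{-1/2}.
\]
Taking Euclidean norms over any $i\le D$ elements of $J$ gives $\sqrt{i/L}\le(1+c_0^{-4})f$. Hence $|J|\le C_0Lf^2<D$.

It follows that $\theta$ also minimizes over all vectors supported on $J$. The optimality conditions therefore hold on $J$, and they hold strictly outside $J$. So $\theta$ is a global solution. It is unique because $W_J$ has full rank. The optimality conditions on $F$ read
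\begin{equation}\label{kkt}
W_F^Te=\lambda(\operatorname{sign}\theta_F-\psi_F)+W_F^TW\theta.
\end{equation}
Thus $\|\hat\beta_F\|\le C(\lambda\sqrt{|F|}+f)$, and the remaining norm bounds follow.

For the last claim, define
\[
\beta_S=\beta_S^0+\Gamma X_S^T(e-X_{S^c}\theta)-\lambda\Gamma\zeta,\qquad \beta_{S^c}=\theta.
\]
The assumed inequality gives $\operatorname{sign}\beta_S=\zeta$. The residual of $\beta$ is $(I-H)(e-X_{S^c}\theta)+\lambda X_S\Gamma\zeta$. Its inner products with the columns of $X_S$ form the vector $\lambda\zeta$, and its inner product with $x_k$, $k\notin S$, is $\xi_k(e)-w_k^TW\theta$. Hence $\beta$ solves the Lasso. It is unique because the constraints are strict outside $S\cup J$ and $X_{S\cup J}$ has full rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}(a)]
On $\{\tilde S=S\}$, Lemma~\ref{l2}(ii) gives, w.h.p.,
\[
\max_{k,b}|\xi_k(e^{(b)})-\xi_k(Z^{(b)})|\le L^{-1/2}.
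\]
By \eqref{conc}, w.h.p.\ $f_1(e^{(b)})\le f_2(Z^{(b)})\le C\sqrt L$ for all $b$. Likewise $f_1(\eps)\le C\sqrt L$ w.h.p. For each of these vectors $e$, Lemma~\ref{l5} and \eqref{subg} give
\[
\|A(e-X_{S^c}\theta)\|_\infty\le\|Ae\|_\infty+\|\theta\|/c_0=O_P(\sqrt L)=o_P(b_n),
\]
uniformly. This proves Condition~\ref{c1}. Condition~\ref{c2}(b) holds with the normals $\pm w_k/\|w_k\|$. A union bound gives $\PP(\eps\in K)\ge1-\Lambda$.

We now verify Condition~\ref{c3}, working on the events above. If $k\notin S$ is selected in draw $b$, its optimality condition implies
\[
c_0\lambda\le|w_k^TZ^{(b)}|+L^{-1/2}+Cf_2(Z^{(b)}).
\]
These events are independent over $b$. By \eqref{conc}, each has probability at most $p^{-c}$ for some fixed $c>0$. The probability that at least $i$ of them occur is at most $(3Bp^{-c}/i)^i$. For $i=\lceil4/c+3Bp^{-c/2}\rceil$, this is at most $p^{-2}$. A union bound over $k$ gives
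\[
\hat\pi=O_P(B^{-1}+p^{-c/2})=o_P(L^{-3}).
\]

Consider a wrong draw, with $e=e^{(b)}$ and $F=F_b$. By \eqref{kkt},
\[
\|W_F^Te\|\ge c_0\lambda\sqrt{|F|}-C\sqrt L.
\]
By \eqref{basic}, some $k\in F$ has $|\xi_k(e)|>\lambda$, so we also have $\|W_F^Te\|\ge c_0\lambda$. Using the first bound when $|F|$ exceeds a large constant and the second otherwise, we obtain $\|\hat\beta_F\|\ge c\lambda\sqrt{|F|}$. Together with Lemma~\ref{l5}, this gives
\[
c\sqrt L\le U_b\le\|\hat\beta_F\|\le CL^{3/2}.
\]
Hence $\hat\omega^2\log(2s)=O_P(L^3)$. Finally, \eqref{refit} and \eqref{subg} give $\max_b\|T^{(b)}\|_\infty=O_P(L^{3/2})$, so $\max_{j\in S}\SE_j^2/d_j^2=O_P(L^3)$. Condition~\ref{c3} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lasso}(b)]
\emph{Step 1: the original fit.} By \eqref{conc}, $f_1(\eps)^2=O_P((1+\Lambda)/L)$. Also $\|AX_{S^c}\theta\|_\infty\le\mu\|\theta\|_1$ for every $\theta$. Lemma~\ref{l5} therefore gives $\tilde S=M(\eps)=S\cup F$ w.h.p., with $|F|=O_P(1+\Lambda)$ and $\|\tilde\beta_F\|_1=O_P(D)$.

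The vector $u=W_F\tilde\beta_F$ is the projection of $\eps$ onto the span of $W_F$. Hence $w_k^Tu=w_k^T\eps$ for $k\in F$, and
\[
\|u\|_\infty+\max_{k\notin S\cup F}|w_k^Tu|=O_P(\mu D)=o_P(1/L).
\]
By \eqref{tail} and $\log(1+\Lambda)=o(\sqrt L)$, we also have $\|\xi(\eps)\|_\infty\le\lambda+o_P(1)$.

\emph{Step 2: the bootstrap fits.} Lemma~\ref{l2}(ii) gives, uniformly in $b$ and $k\notin S$,
\begin{equation}\label{shift}
\xi_k(e^{(b)})=w_k^TZ^{(b)}+o_P(L^{-1/2})+
\begin{cases}\xi_k(\eps),&k\in F,\\ \lambda\psi_k,&k\notin F.\end{cases}
\end{equation}
Since $\max_{k,b}|w_k^TZ^{(b)}|=O_P(\sqrt L)$, it follows from \eqref{conc} that
\[
\max_bf_1(e^{(b)})^2\le\max_bf_2(Z^{(b)})^2+|F|\,O_P(L)=O_P\big((1+\Lambda)L\big).
\]
So Lemma~\ref{l5} applies to all draws w.h.p., and its $\ell_1$ bounds are $O_P(D)$ uniformly. With \eqref{subg}, its last claim gives $\hat S^{(b)}=M(y^{(b)})$ for all $b$ w.h.p. We may thus take $M$ as the selector. Each draw has at most $D$ false positives, so $|\overline S\setminus S|\le BD$.

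\emph{Step 3: the signals.} By \eqref{refit},
\[
\max_b\|T^{(b)}-A\eps^{(b)}\|_\infty=O_P(\mu D)=o_P(1/L).
\]
W.h.p., the box obtained by moving each face of $R$ outward by $1/L$ therefore contains at least $(1-\alpha)B$ of the vectors $A\eps^{(b)}$. Lemma~\ref{l3} with $K=\R^n$, followed by Nazarov's inequality, gives $G(R)\ge1-\alpha-o_P(1)$.

\emph{Step 4: the other covariates.} Since $\alpha<1/2$, we can fix $\delta>0$ with $\Pb(\delta/c_0)>\alpha$. For $k\notin S$, consider the event
\[
\delta\le-\operatorname{sign}(\xi_k(\eps))\,w_k^TZ^{(b)}\le c_0\lambda/2.
\]
Given $y$, its probability is at least $\Pb(\delta/c_0)-o(1)$. By Hoeffding's inequality and $L=o(B)$, w.h.p.\ it occurs in more than $\alpha B$ draws for every $k$.

On this event, \eqref{shift} gives $|\xi_k(e^{(b)})|\le\lambda-\delta+o_P(1)$, whether or not $k\in F$. On the other hand, the optimality condition of a selected covariate requires
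\[
|\xi_k(e^{(b)})|\ge\lambda-\mu\|\theta\|_1=\lambda-o_P(1).
\]
Both remainders are uniform in $k$ and $b$. Thus w.h.p.\ every $k\notin S$ is omitted from more than $\alpha B$ draws. At most $\alpha B$ draws are discarded, so $\mathcal N$ holds w.h.p. Step~3 and Lemma~\ref{l4} now prove the coverage claim.

\emph{Step 5: inconsistency.} Let $V=\#\{k:|\xi_k(\eps)|>\lambda\}$, so that $\E V=\Lambda$. The correlations between distinct $w_k^T\eps$ are at most $\mu'=\mu/c_0^2=o(1/L)$ in absolute value. The density of each standardized pair is at most $1+o(1)$ times the density of $N(0,(1+\mu')I_2)$. All thresholds are $O(\sqrt L)$, so $\E V(V-1)\le(1+o(1))\Lambda^2$. If $\Lambda\to\infty$, Chebyshev's inequality gives
\[
\PP(\tilde S=S)=\PP(V=0)+o(1)\to0.\qedhere
\]
\end{proof}

\end{document}
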